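# The Size of Exact Models for Vehicle Routing with Time Windows on Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the cheapest and quickest paths in a road network differ, a routing problem with time windows can be modelled on the network itself or on a multi-graph of efficient paths. We give tight size bounds for both options.

First, every mixed-integer convex formulation of the Steiner TSP with time windows that takes the windows as parameters needs $\Omega(|C||E|)$ integer variables in the worst case, where $C$ and $E$ are the customer and edge sets. The hard instances are planar and have an exponentially long horizon. For such formulations, this answers a question of Letchford, Nasiri and Theis.

Second, we find the exact order of the expected size of the multi-graph, jointly in distance and cost–time correlation. The network may be any bounded-degree graph with enough short cycles. The edges are independent. On each, cost and time are mixtures of two variables whose joint density on the unit square is symmetric and bounded above and below. A parameter $\sigma\in(0,1]$ measures how far cost and time differ. In expectation, two nodes that are $L$ edges apart are joined by $\Theta(\nu^2/\log\nu)$ efficient paths, of which $\Theta(\nu)$ are supported, where $\nu=2+\sigma L$.

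**Keywords:** vehicle routing, integer programming, bi-criteria shortest paths, probabilistic analysis.

## 1 Introduction

Without time windows, a routing problem on a road network can usually be reduced to one on a complete graph by computing shortest paths. Time windows spoil this reduction, since a vehicle may need an expensive path in order to arrive on time. Letchford and Nasiri [13] describe the two ways out, and each raises a question about size.

One can work on the road network itself. For the single-vehicle problem, called the *Steiner TSPTW*, the formulation in [14] has $O(|C||E|)$ variables and constraints. The related problems without time windows need only $O(|E|)$. Whether the Steiner TSPTW has a much smaller formulation was left open in [14].

Alternatively, one can follow Garaix *et al.* [9] and store all efficient paths between customers in a multi-graph. It is shown in [13] that this can take $\Theta(|C|^2T)$ arcs, where $T$ is the time horizon. Experiments in the same paper show the multi-graph growing as the network gets larger and as costs and times become less correlated. The authors anticipated exponential growth in the size of the network.

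We address both questions. For the first, we prove that $\Omega(|C||E|)$ integer variables are necessary, however many continuous variables and convex constraints are allowed. The bound applies to formulations that take the windows as parameters, for instance as right-hand sides, and it uses a horizon exponential in $|E|$.

For the second, we consider bounded-degree networks with enough short cycles, and independent continuous edge data as specified in Subsection 4.1. Distance and correlation then act through the single quantity $\nu=2+\sigma L$. For uniform data with correlation $\rho$, we have $\sigma^2=(1-\rho)/(1+\rho)$. The expected number of efficient paths is $\Theta(\nu^2/\log\nu)$, with constants independent of $\sigma$ and of the size of the network. In particular, the logarithm is part of the true answer.

Section 2 reviews earlier work, and Section 3 treats formulations. Section 4 states the result on the multi-graph. Its upper and lower bounds are proved in Sections 5 and 6, and Section 7 concludes.

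## 2 Literature Review

### 2.1 Models on road networks

In the Steiner TSPTW [14], each edge has a cost and a time, and each customer $i$ has a service time and a window $[e_i,\ell_i]$ for the start of service. One seeks a cheapest closed walk from the depot that serves all customers and ends by time $T$. Waiting and repeated traversals are allowed.

Pricing routines for the multi-vehicle versions were given in [13]. Ben Ticha *et al.* [3] later built a branch-and-price algorithm on the road network and compared it experimentally with the multi-graph approach.

Section 3 combines the parity argument of Lubin, Vielma and Zadik [15], known as the *midpoint lemma*, with a base-3 version of the chain of triangles in [13].

### 2.2 The number of efficient paths

Two nodes can be joined by exponentially many efficient paths [11], although far fewer are seen in applications [18].

For bi-criteria problems with $n$ binary variables and random coefficients of bounded density, Beier, Röglin and Vöcking [1] proved an $O(n^2)$ bound on the expected number of efficient solutions. See [17] for more criteria. For paths, their argument gives the number of edges times the range of one criterion (cf. [7]). On an $L\times L$ grid with independent uniform costs and times, this is $O(L^3)$.

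An $\Omega(n^2)$ lower bound is known for knapsack instances with exponentially growing weights [2]. When both criteria are random, Goyal and Rademacher [10] obtain $\Omega(n)$, and transfer it to network problems by choosing the edge distributions specially.

### 2.3 Borrowed techniques

Conditioning on all edges but one comes from [1]. Local modification of a shortest path is due to van den Berg and Kesten [4]; see also [12]. Describing paths by their edges outside a shortest-path tree follows Eppstein [8]. Filling a gap with items of small reduced cost is familiar from random knapsack problems [6].

We use one external result, due to Lueker [16], in a form contained in [5, Theorem 1].

**Lueker's theorem.** *There is an absolute constant $K_0$ with the following property. Let $0<\varepsilon<1/3$, and take at least $K_0\log(1/\varepsilon)$ independent uniform variables on $[-1,1]$. With probability at least $1-\varepsilon$, every point of $[-1/2,1/2]$ is within $\varepsilon$ of the sum of some subset of them.*

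## 3 Formulations on the Road Network

Fix a network with positive integer costs and times, a depot, $k$ customers with unit service times, and a horizon $T$.

A *formulation with $q$ integer variables* is a convex set $\mathcal K$ with the following property. For all integer windows in $[0,T]$ and every integer $B$, a feasible tour of cost at most $B$ exists if and only if
$$(e,\ell,B,y,n)\in\mathcal K\quad\text{for some real vector } y \text{ and some } n\in\mathbb Z^q .$$
The set $\mathcal K$ may depend on the fixed data in any way.

This covers every mixed-integer linear program in which the windows enter affinely in the right-hand sides. They may also enter affinely in the coefficients of binary variables, since such products can be linearised with continuous variables.

**Theorem 1.** *For all positive integers $k$ and $r$, there is a planar network of maximum degree 3, with $k$ customers, $4r+k$ edges and horizon $O(k3^r+k^2)$, for which every formulation has at least $kr$ integer variables. For $r\ge k/4$, this is at least $|C||E|/8$.*

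**Proof.** Take a path whose left, middle and right parts have $\lfloor k/2\rfloor$, $2r$ and $\lceil k/2\rceil$ edges. The depot is the left end of the middle part. The nodes to the right of the middle part are the odd-numbered customers, and those to its left are the even-numbered ones.

For $i=0,\dots,r-1$, give edge number $2i+2$ of the middle part the (cost, time) pair $(2+2\cdot3^i,\,2)$. Join its ends by a new two-edge path with pairs $(1,1)$ and $(1,\,1+2\cdot3^i)$. All other edges have the pair $(1,1)$. Put $T=(k+1)(3^r+3r+k+1)$.

Let $X$ be the set of the $2^r$ integers below $3^r$ whose ternary digits are all 0 or 1. Regard the depot as customer 0. Every path from customer $j-1$ to customer $j$ passes all $r$ triangles. So there are integers $\theta_j$ and $\kappa_j$ such that:

- the times of these paths are exactly the numbers $\theta_j+2x$ with $x\in X$;
- cost plus time equals $\kappa_j$ on each of them, and exceeds $\kappa_j$ on every other walk between the two customers.

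Let $B_0$ be the least cost of returning from customer $k$ to the depot. For $x\in X^k$, set
$$e_j=\ell_j=j-1+\sum_{i\le j}(\theta_i+2x_i),\qquad B=B_0+\sum_{j}(\kappa_j-\theta_j-2x_j).$$
These data admit a tour, so they extend to a point of $\mathcal K$ with $n$ integral.

Suppose that $q<kr$. Then two distinct vectors $x,x'\in X^k$ have points whose vectors $n$ agree modulo 2. The midpoint of these points lies in $\mathcal K$, and its $e,\ell,B,n$ are integral. Hence the averaged data admit a tour.

That tour serves the customers in numerical order. Its $j$th leg has travel time at most $\theta_j+x_j+x_j'$, and so costs at least $\kappa_j-\theta_j-x_j-x_j'$. The cost bound forces equality on every leg. Thus $x_j+x_j'$ is twice an element of $X$, and has only the ternary digits 0 and 2. Adding $x_j$ and $x_j'$ produces no carries, so $x_j=x_j'$ for all $j$, a contradiction. □

The order $|C||E|$ is attained. Use one binary unit flow for each of the $k+1$ legs, binary variables $y_{ij}$ that assign customers to positions, and a start time for position $j$ lying between $\sum_ie_iy_{ij}$ and $\sum_i\ell_iy_{ij}$.

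The long horizon is needed. If the number of constraints is unrestricted, then $k\lceil\log_2(T+1)\rceil$ integer variables always suffice: encode the start times in binary and take the convex hull of all feasible points.

## 4 The Typical Size of the Multi-Graph

### 4.1 Model and result

Let $G=(V,E)$ be a finite connected simple graph of maximum degree at most $D$. Let $o,o'$ be nodes that are $L\ge1$ edges apart. A *path* is a simple $o$–$o'$ path unless stated otherwise.

Each edge independently receives a pair $(a_e,b_e)\in[0,1]^2$. Its density, which may depend on $e$, is symmetric in the two coordinates and lies between $1/\phi$ and $\phi$. For $\sigma\in(0,1]$, put
$$m_e=\tfrac12(a_e+b_e),\quad z_e=\tfrac12(a_e-b_e),\quad c_e=m_e+\sigma z_e,\quad t_e=m_e-\sigma z_e .$$
The cost $c_e$ and the time $t_e$ are convex combinations of $a_e$ and $b_e$. For the uniform density, their correlation is $(1-\sigma^2)/(1+\sigma^2)$, and they are independent when $\sigma=1$. We write $c(P)$, $z(P)$ and so on for sums over $P$.

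A path is *efficient* if no other path is at least as cheap and at least as quick. It is *supported* if it minimises some convex combination of cost and time. Let $N$ and $N_s$ count these paths. We ignore events of probability zero, such as two paths having equal cost.

**Theorem 2.** *Let $\nu=2+\sigma L$. Suppose that every path has at least $L/g$ edges that lie on cycles of at most $g$ edges. Then*
$$\mathbb E N=\Theta\!\left(\frac{\nu^2}{\log\nu}\right),\qquad \mathbb E N_s=\Theta(\nu),$$
*with constants depending only on $D$, $g$ and $\phi$. The upper bounds hold without the assumption on cycles.*

In a square grid, every edge lies on a 4-cycle, and a constant fraction of node pairs are at distance of the order of the diameter. Summing over pairs gives the following.

**Corollary.** *Place the depot and customers uniformly at random on a square grid with $n$ nodes, independently of the edge data above. The expected number of arcs in the multi-graph is*
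$$\Theta\!\left(|C|^2\,\frac{(2+\sigma\sqrt n)^2}{\log(2+\sigma\sqrt n)}\right).$$

### 4.2 Two basic estimates

From now on, constants and the symbols $\lesssim,\gtrsim$ depend only on $D,g,\phi$. Fix a sufficiently small constant $\delta\in(0,1/2)$, and call an edge *light* if $\min(a_e,b_e)<\delta$.

Let $H$ be the largest number of edges on an efficient path. Since $2\sigma z=c-t$, ordering the efficient paths by cost also orders them by $z$. Let $z^-$ and $z^+$ be the $z$-values of the cheapest and quickest paths, and put $I=[z^--2,\,z^++2]$.

**Lemma 1.** *There is an integer constant $K$ such that $\Pr(H\ge h)\le \exp(-h)$ for all integers $h\ge KL$. Moreover, $\mathbb E|I|\lesssim\nu$ and $\mathbb E[H|I|]\lesssim L\nu$.*

**Proof.** Compare an efficient path with a fixed path of $L$ edges. Its cost or its time must be at most $L$, so the sum of $\min(a_e,b_e)$ along it is at most $L$. Each of these minima has density at most $2\phi$. Considering the first $h$ edges gives $\Pr(H\ge h)\le D^h(2\phi L)^h/h!$, which proves the first claim.

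Since $|I|\le H+4$, the bound on $\mathbb E|I|$ follows when $\sigma\ge1/2$. Let $\sigma<1/2$, and condition on all edges except $e$. Then $e$ is on the quickest path exactly when $t_e<\theta$, for some threshold $\theta$. By symmetry, $\mathbb E[z_e\mathbf 1_{m_e<\theta}]=0$.

The events $t_e<\theta$ and $m_e<\theta$ can differ only if $0<\theta<1$ and $|m_e-\theta|\le\sigma|z_e|\le\sigma m_e$. This forces $|m_e-\theta|\le2\sigma\theta$ and $|z_e|\le2\theta$, which has probability $\lesssim\sigma\theta^2$. Also $\Pr(t_e<\theta)\ge\theta^2/\phi$. Therefore
$$|\mathbb E[z_e\mathbf 1_{t_e<\theta}]|\lesssim\sigma\Pr(t_e<\theta).$$
Summing over $e$ gives $|\mathbb Ez^+|\lesssim\sigma\,\mathbb EH\lesssim\sigma L$. The same argument applies to $z^-$.

Finally, $\mathbb E[H|I|]\le KL\,\mathbb E|I|+\mathbb E[H(H+4)\mathbf 1_{H>KL}]\lesssim L\nu$. □

## 5 The Upper Bounds

We first show that the changes between nearby consecutive efficient paths involve $O(\nu^2)$ edges in total. We then gain the logarithm by showing that few changes have a short description.

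### 5.1 Counting ties

For $\zeta\in\mathbb R$, define the *score*
$$S_\zeta(P)=\max\{c(P)-\sigma\zeta,\ t(P)+\sigma\zeta\}=m(P)+\sigma|z(P)-\zeta|.$$
Let $x(\zeta)$ be the path of least score. It is unique for all but finitely many $\zeta$.

A unique minimiser is efficient, and an efficient path $P$ is the unique minimiser at $\zeta=z(P)$. So $x(\zeta)$ runs through the efficient paths in order. Consecutive ones, $P$ and $Q$, have equal score at one point $\zeta\in[z(P),z(Q)]$, which we call a *tie*. There are $N-1$ ties.

The *width* of a tie is $z(Q)-z(P)$, and its *move* is the edge set $M=P\triangle Q$. A path *touches* an edge if it contains an end of that edge. An edge of $M$ is an *anchor* if both $P$ and $Q$ touch it. Every maximal subpath of $P\setminus Q$ or $Q\setminus P$ begins with an anchor.

Fix an edge $f$ that lies on some but not all paths, and condition on the other edges. Define:

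- $x_f^0(\zeta)$, the path avoiding $f$ that minimises $S_\zeta(P)$, with minimum $h^0(\zeta)$;
- $x_f^1(y)$, the path containing $f$ that minimises $S_y(P\setminus f)$, with minimum $h^1(y)$.

Neither depends on the data of $f$. Put $\tau(\zeta,z)=h^0(\zeta)-h^1(\zeta-z)$. Then
$$x(\zeta)=\begin{cases}x_f^1(\zeta-z_f)&\text{if }m_f<\tau(\zeta,z_f),\\ x_f^0(\zeta)&\text{if }m_f>\tau(\zeta,z_f).\end{cases}\tag{1}$$

The function $\tau(\cdot,z)$ is piecewise linear, with slopes $0$ and $\pm2\sigma$. For all but finitely many $m_f$, the ties with $f\in M$ are the solutions of $\tau(\zeta,z_f)=m_f$.

Let $\mathcal T_f$ be the set of $(\zeta,z)$ at which the slope is non-zero and $(\tau(\zeta,z),z)$ is a possible value of $(m_f,z_f)$. Giving $f$ that value creates a tie at $\zeta$. The pair $(m_f,z_f)$ has density at most $2\phi$. So the substitution $m_f=\tau(\zeta,z)$ yields, for any non-negative function $\Phi$ of the tie and the data,
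$$\mathbb E\Big[\sum_{\text{ties with }f\in M}\Phi\ \Big|\ \text{other edges}\Big]\le4\phi\sigma\iint_{\mathcal T_f}\Phi\,d\zeta\,dz .\tag{2}$$
Here $|z|\le1/2$. We shall use two facts that hold *whatever the actual data of $f$ are*.

**(F1)** If $x_f^0(\zeta)$ touches $f$, then so does $x(\zeta)$. This follows from (1).

**(F2)** If some $(\zeta,z)\in\mathcal T_f$ creates a tie of width at most 1, then $\zeta\in I$.

To see (F2), note that both tied paths have $z$-value at most $\zeta+1$. The same therefore holds for the cheapest path avoiding $f$ and the cheapest path containing $f$. Changing the data of $f$ changes neither of these two paths, and alters their $z$-values by at most 1. Thus $z^-\le\zeta+2$. Similarly $z^+\ge\zeta-2$.

### 5.2 The total size of the moves

**Lemma 2.** *The expected sum of $|M|$ over the ties of width at most 1 is $\lesssim\nu^2$.*

**Proof.** Call $f$ *weak at $\zeta$* if, given the other edges, the probability that $f\in x(\zeta)$ is less than $\delta^2/\phi$. By (2) and (F2), the edges that are not weak at their tie contribute
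$$\lesssim\sigma\int\sum_f\Pr(f\in x(\zeta),\ \zeta\in I)\,d\zeta\le\sigma\,\mathbb E[H|I|]\lesssim\nu^2 .$$

Suppose that $f\in M$ is not light. Any data with $a_f,b_f<\delta$ would lower its cost and time and put it on $x(\zeta)$, so $f$ is not weak. Hence the weak edges of $M$ are light.

Split $M$ into the maximal subpaths $R$ of $P\setminus Q$ and $Q\setminus P$. Those in which at least half of the edges are not weak have already been counted, up to a factor of 2. It remains to count the weak edges $f$ on subpaths $R$ in which at least half of the edges are light.

Fix $\zeta$, a simple path $R$ with $r$ edges starting at any node $v$, an edge $f\in R$, and a set $A\subseteq R\setminus f$ of $\lceil r/2\rceil-1$ edges. Let $F$ be the event that:

- $f$ is weak at $\zeta$;
- $x_f^0(\zeta)$ contains $v$ and no edge of $R$, and its $z$-value is within 1 of $\zeta$.

Raising $a_e$ or $b_e$ for $e\in A$ leaves the score of $x_f^0(\zeta)$ unchanged and improves no other path. So it preserves $F$. In an upward-closed subset of the unit square, the light points occupy at most a fraction $2\delta$ of the area. Treating the edges of $A$ one at a time, we get
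$$\Pr(F,\ \text{all edges of }A\text{ light})\le(2\phi^2\delta)^{|A|}\Pr(F).$$

The event $F$ does not depend on the data of $f$. Given $F$, we have $x(\zeta)=x_f^0(\zeta)$ with probability at least $1/2$. Hence $\Pr(F)\le2\Pr(v\in x(\zeta),\ \zeta\in I)$.

Apply (2), and sum over $v,R,f,A$. The remaining contribution is
$$\lesssim\sigma\,\mathbb E[(H+1)|I|]\sum_{r\ge1}r(2D)^r(2\phi^2\delta)^{\lceil r/2\rceil-1}.$$
The series converges for small $\delta$, so this is $\lesssim\nu^2$. □

Partition $\mathbb R$ into unit intervals $J$. Let $U_J$ be the union of the paths that have least score somewhere in $J$. These paths are consecutive, and all but the first and last have $z$-value in $J$. So $|U_J|$ is at most $3H$ plus the sum of $|M|$ over the ties with both $z$-values in $J$. Lemmas 1 and 2 give
$$\mathbb E\sum_{J\cap I\ne\emptyset}|U_J|\lesssim L\nu+\nu^2 .\tag{3}$$

### 5.3 Gaining the logarithm

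Put $j=\log\nu/(6(18+2D))$. Call a tie *small* if its width is at most $\nu^{-3/4}$ and $|M|\le j$. The widths sum to at most $|I|$. So the expected number of ties that are not small is
$$\lesssim\nu^{7/4}+\nu^2/j\lesssim\nu^2/\log\nu .\tag{4}$$

The *distance* between two paths is the size of their symmetric difference. Consider a small tie at $\zeta\in J$. Call $\zeta'\in J$ *near* if $x(\zeta')$ is within distance $6j$ of both tied paths. For $f\in M$, let $\pi_f$ be the smaller of the measures of
$$\{\zeta'\text{ near}: f\in x(\zeta')\}\quad\text{and}\quad\{\zeta'\text{ near}: f\notin x(\zeta')\}.$$
The *complexity* of the tie is $\chi=\sum\log(1/\pi_f)\ge0$, summed over its anchors. Write $J'=J+[-1/2,1/2]$.

**Lemma 3.** *The expected sum of $\chi$ over the small ties is $\lesssim\nu^2$.*

**Proof.** Fix $f$ and $J$, and condition on the other edges. Let $\mathcal S$ be the set of $(\zeta,z)\in\mathcal T_f$ with $\zeta\in J$ that create a small tie having $f$ as an anchor. We claim that, for $0<\beta\le1$,
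$$\text{area}\{(\zeta,z)\in\mathcal S:\pi_f\le\beta\}\le5\sqrt\beta .\tag{5}$$

Call a path $X$ *popular* if $x_f^1(y)$ is within distance $j$ of $X$ for a set of $y\in J'$ of measure at least $\sqrt\beta$. The points of $\mathcal S$ at which $x_f^0(\zeta)$ is not popular have area at most $\sqrt\beta$.

Choose a maximal family of popular paths at pairwise distances greater than $2j$. It has at most $2/\sqrt\beta$ members, and every popular path is within $2j$ of one of them.

Fix a member $X$ and a value $z$. Let $U$ be the set of $\zeta$ such that $(\zeta,z)\in\mathcal S$ and $x_f^0(\zeta)$ is within $2j$ of $X$. For $\zeta\in U$, both $x_f^0(\zeta)$ and $x_f^1(\zeta-z)$ are within $3j$ of $X$. So, for the tie created at any $\zeta\in U$, every $\zeta'\in U$ is near. By (1), $\pi_f$ is at least the smaller of the measures of
$$\{\zeta'\in U:\tau(\zeta',z)>\tau(\zeta,z)\}\quad\text{and}\quad\{\zeta'\in U:\tau(\zeta',z)<\tau(\zeta,z)\}.$$
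On $U$, the function $\tau(\cdot,z)$ takes each value finitely often. Hence the $\zeta\in U$ with $\pi_f\le\beta$ have measure at most $2\beta$. Summing over $X$ and integrating over $z$ adds at most $4\sqrt\beta$, which proves (5).

It follows that
$$\iint_{\mathcal S}\log(1/\pi_f)\le\int_0^\infty5\exp(-s/2)\,ds=10.$$
By (F1) and (F2), $\mathcal S$ has positive area only if $J$ meets $I$ and $f$ shares a node with $U_J$. Now (2) and (3) bound the expected sum by a constant times $\sigma(L\nu+\nu^2)\lesssim\nu^2$. □

**Lemma 4.** *The expected number of small ties with $\chi\le\frac12\log\nu$ is $\lesssim\nu^{23/12}$.*

**Proof.** Every tie has an anchor. We count those with a given anchor $e$, using (2). Fix $\zeta\in J$ and the edges other than $e$, and put $X=x_e^0(\zeta)$. We build a short list, independent of $z$, that contains the other tied path.

Say that a path *flips* $f$ if it is within distance $6j$ of $X$ and differs from $X$ on $f$. Let
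$$\bar\pi_f=|\{\zeta'\in J:x_e^0(\zeta')\text{ flips }f\}|+|\{y\in J':x_e^1(y)\text{ flips }f\}|.$$
These numbers do not depend on $z$, and $\sum_f\bar\pi_f\le18j$. By (1), $\pi_f\le\bar\pi_f$ for every small tie created at $(\zeta,z)$.

So the anchor set $A$ of a tie being counted satisfies $\prod_{f\in A}\bar\pi_f\ge\nu^{-1/2}$. The number of such sets is at most
$$\nu^{1/2}\prod_f(1+\bar\pi_f)\le\nu^{1/2}\exp(18j).$$

Every component of $M$ contains an anchor. Given $A$, we can therefore recover $M$ by repeatedly asking whether an edge adjacent to a known edge of $M$ belongs to $M$. This takes at most $2Dj$ questions. The list of candidates $X\triangle M$ thus has at most $\nu^{1/2}\exp(18j)\,2^{2Dj}\le\nu^{2/3}$ members.

Each candidate contains $e$, and its $z$-value must be within $\nu^{-3/4}$ of $\zeta$. This confines $z$ to a set of measure at most $2\nu^{-1/12}$. By (2), (F1) and (F2), the expected count is
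$$\lesssim\sigma\nu^{-1/12}\int\sum_e\Pr(x(\zeta)\text{ touches }e,\ \zeta\in I)\,d\zeta\lesssim\sigma\nu^{-1/12}L\nu\le\nu^{23/12}.\qquad\square$$

By Lemma 3, the expected number of small ties with $\chi>\frac12\log\nu$ is $\lesssim\nu^2/\log\nu$. Together with (4) and Lemma 4, this proves $\mathbb EN\lesssim\nu^2/\log\nu$.

### 5.4 Supported paths

For $|\lambda|\le\sigma$, let $\gamma_\lambda$ be the path minimising $m+\lambda z$. As $\lambda$ increases, $\gamma_\lambda$ changes $N_s-1$ times and its $z$-value decreases. At most $|I|$ changes alter that value by more than 1.

Each remaining change has an anchor $f$, defined as for ties. Given $z_f$ and the other edges, $f\in\gamma_\lambda$ exactly when $m_f$ is below a piecewise linear threshold $\theta(\lambda)$. At the change, $|\theta'|$ is the difference of the two $z$-values, so it is at most 1.

Substitute $m_f=\theta(\lambda)$ as in (2). As in (F1), if the best path avoiding $f$ touches $f$, then $\gamma_\lambda$ does too. Hence
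$$\mathbb EN_s\le1+\mathbb E|I|+2\phi\int_{-\sigma}^{\sigma}\sum_f\Pr(\gamma_\lambda\text{ touches }f)\,d\lambda\lesssim\nu .$$

## 6 The Lower Bounds

Since $N\ge N_s\ge1$, we may assume that $\nu$ exceeds a large constant. Then $L\ge\sigma L\ge\nu/2$.

Fix $|\lambda|\le\sigma/2$, and call $u_e=m_e+\lambda z_e$ the *length* of $e$. It is a convex combination of $a_e$ and $b_e$. The pair $(u_e,z_e)$ has density between $2/\phi$ and $2\phi$ on a parallelogram $\Pi$.

Let $\gamma=\gamma_\lambda$, which is efficient. The *excess* of a path $P$ is $u(P)-u(\gamma)$. Let $d(v)$ and $d'(v)$ be the shortest lengths from $o$ to $v$ and from $v$ to $o'$. Put $\omega=\delta/10$ and $\eta=\omega/(10g^2)$.

### 6.1 A supply of independent detours

Take the shortest-path tree rooted at $o$. Let $w(v)$ be the sum of the pairs $(u_e,z_e)$ along the tree path to $v$. A non-tree edge $e=vq$, with $q$ on $\gamma$, is a *switch* if:

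- the tree path to $v$ last meets $\gamma$ at a node $p$ before $q$;
- the part of $\gamma$ from $p$ to $q$, called the *span*, has at most $g$ edges, each of length at least $\eta$;
- $w(q)-w(v)+[-\eta,\eta]^2\subseteq\Pi$.

To *apply* the switch is to replace the span by the tree path from $p$ to $v$, followed by $e$. This changes $(u,z)$ by
$$(r_e,\xi_e)=(u_e,z_e)+w(v)-w(q).$$

Let $\mathcal F$ consist of the tree and the data of its edges. It determines the switches. Given $\mathcal F$, the non-tree edges $vv'$ are independent, each conditioned only on having length greater than $|d(v)-d(v')|$. So the pairs $(r_e,\xi_e)$ are conditionally independent, with density at least $1/\phi$ on $(0,\eta]\times[-\eta,\eta]$.

The excess of a path is the sum of the non-negative terms $u_{vv'}+d(v)-d(v')$ along it. A switch $e=vq$ has $d(q)>d(v)$, so it contributes at least $r_e$ in either direction. Thus
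$$u(P)-u(\gamma)\ge\sum_{\text{switches }e\in P}r_e .\tag{6}$$

**Lemma 5.** *There is an integer $n_0\gtrsim L$ such that, with probability $\gtrsim1$, there are $n_0$ switches with edge-disjoint spans.*

**Proof.** Let $k_0=\lceil2(g+1)/\delta\rceil$. Call an edge of $\gamma$ a *site* if:

- it is not light and lies on a cycle of at most $g$ edges;
- on each side of it, $\gamma$ has $k_0$ further edges, and these have total length at least $g+1$.

*There are many sites.* The probability that some simple path starting at $o$, with at most $KL$ edges, has more than $L/(10g)$ light edges is at most $2(2D)^{KL}(2\phi\delta)^{L/(10g)}$. For small $\delta$, Lemma 1 then shows that $\gamma$ has at most $L/(10g)$ light edges with probability at least $1/2$.

In that case, by averaging, at most $2L/(10g)$ edges of $\gamma$ have a light majority among their $k_0$ predecessors. The same holds for successors. The assumption on cycles leaves at least $L/(2g)-2k_0$ sites.

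*A site can be turned into a switch.* Let $e_0$ be a site with cycle $\Gamma$. Let $p_0,q_0$ be the ends of the stretch of $2k_0+1$ edges of $\gamma$ centred on $e_0$. Edge lengths are at most 1, so every node $v$ of $\Gamma$ satisfies
$$d(v)\ge d(p_0)+1,\qquad d'(v)\ge d'(q_0)+1.\tag{7}$$

Let $p\ne q$ be the first and last nodes of $\gamma$ on $\Gamma$. Let $\gamma_1$ be the part of $\gamma$ from $p_0$ to $p$, and $\gamma_2$ the part from $q$ to $q_0$. The cycle consists of two arcs from $p$ to $q$. Let $e=vq$ be the last edge of the second arc. Modify the data as follows.

1. Each edge of $\gamma_1\cup\gamma_2$ gets length at most $\omega/(2k_0)$.
2. On an arc with $k$ edges, each edge other than $e$ gets $|u-\omega/k|\le\eta$ and $|z|\le\eta$.
3. Every other edge with an end on $\Gamma$, including $e$, gets length at least $\delta$. It is left alone if this already holds.

The tree $W=\gamma_1\cup(\Gamma-e)\cup\gamma_2$ now has total length at most $4\omega<\delta$. No edge outside $W$ has become shorter. Below, $d$ and $d'$ keep their old values.

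Consider a simple path of new length at most $4\omega$ from $\gamma_1-p$ to $\Gamma\cup\gamma_2$. It uses no edge from step 3. It cannot pass from $\gamma_1$ to $\gamma_2$ outside $W$, since that would take at least the old length of $e_0$, which is at least $\delta$. So it enters $\Gamma$ at $p$, follows $\Gamma-e$, and can leave only at $q$.

A new shortest path from $o$ to a node of $\Gamma$ has length at most $d(p_0)+4\omega$. If $x$ is its first node on $W$, it has already covered length at least $d(x)\ge d(p_0)$. By (7), $x\in\gamma_1-p$, and the previous paragraph applies to the remainder.

The new shortest $o$–$o'$ path has length at most $d(p_0)+4\omega+d'(q_0)$. This is less than before, so the path meets $W$. By (7), its first node on $W$ is in $\gamma_1-p$ and its last is in $\gamma_2-q$. The part between them has length at most $4\omega$.

So the new tree contains $\Gamma-e$, and the new shortest path follows the first arc. Each coordinate of $w(q)-w(v)$ is within $g\eta$ of the corresponding coordinate of $(\omega/k,0)$, where $k$ is the number of edges of the second arc. Since $\omega/g=10g\eta$, the edge $e$ is a switch.

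*Counting.* Fix $e_0$, and redraw each edge within $k_0+g+1$ steps of it, independently with probability $1/2$. This preserves the distribution of the data. If $e_0$ is a site, it produces the modification above with probability $\gtrsim1$.

Each switch is within $g$ steps of boundedly many edges $e_0$. So the expected number of switches is $\gtrsim L$. Their number is at most $D(H+1)$, so its second moment is $\lesssim L^2$. By the Paley–Zygmund inequality, there are $\gtrsim L$ switches with probability $\gtrsim1$. Each span overlaps the spans of boundedly many other switches, and a greedy choice completes the proof. □

### 6.2 Many efficient paths near a supported one

**Lemma 6.** *There are a number $n_1\gtrsim\nu/\log\nu$ and a constant $K_3$ such that, with probability $\gtrsim1$, both of the following hold:*

*(a) more than $n_1$ efficient paths have $z$-value within $\eta$ of $z(\gamma)$;*

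*(b) some path has excess at most $K_3/L$ and $z$-value at most $z(\gamma)-\eta/2$.*

**Proof.** Condition on the event of Lemma 5. Use $\mathcal F$ to select a set $\mathcal J$ of $n_0$ switches with edge-disjoint spans, and pick $e\in\mathcal J$ uniformly at random. For large constants $K_1$ and $K_2$, chosen in that order, put
$$Y=\frac{K_1\log^2\nu}{L},\qquad s=\frac{K_2\log\nu}{L},\qquad n_1=\frac{\eta\sigma}{32s}.$$
As $\nu$ is large, $2s\le\eta$ and $2Y/\sigma\le\eta/2$.

Let $\psi(y)=\sigma|y|-\lambda y$. Its two slopes have magnitude between $\sigma/2$ and $3\sigma/2$. For $y\in I_0=[-\eta/2,\eta/2]$, define
$$h(y)=\min_P\big[u(P)-u(\gamma)+\psi(z(P)-z(\gamma)-y)\big].$$
Let $h_e(y)$ be the same minimum over paths avoiding $e$. The bracket differs from $S_{z(\gamma)+y}(P)$ by a term independent of $P$. So allowing walks changes neither minimum, and $h_e(y)$ is attained by a path that is efficient in $G-e$.

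Given $\mathcal F$ and $e$, none of the following events depends on the data of $e$.

- $A_1$: $h_e\le Y$ throughout $I_0$.
- $A_2$: every path of $G-e$ with excess at most $Y$ contains the span of $e$.
- $A_3$: statement (b) holds for a path avoiding $e$.
- $A_4$: at most $n_1$ efficient paths of $G-e$ have excess at most $Y$ and $z$-value within $\eta$ of $z(\gamma)$.

*Step 1: $A_1$ and $A_3$ each have probability at least $0.9$.* Let $\Delta$ be a large constant times $\log\nu/L$. For each switch in $\mathcal J-e$, the law of $(r,\xi)$ is a mixture that gives weight $2\eta\Delta/\phi$ to the uniform law on $(0,\Delta]\times[-\eta,\eta]$.

By Chebyshev's inequality, with probability at least $0.95$, at least $\lceil K_0\log\nu\rceil$ switches draw from the uniform law. Apply Lueker's theorem to that many of them, with $\varepsilon=1/\nu$. With probability at least $1-1/\nu$, every $y\in I_0$ is within $\eta/\nu$ of a subset sum of their $\xi$-values. Applying that subset to $\gamma$ gives
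$$h_e(y)\le\lceil K_0\log\nu\rceil\Delta+2\sigma\eta/\nu\le Y.$$

For $A_3$, it suffices that one switch in $\mathcal J-e$ has $r\le K_3/L$ and $\xi\le-\eta/2$. This has probability at least $0.9$ when $K_3$ is large.

*Step 2: $A_2$ has probability at least $0.9$.* Call $f\in\gamma$ *fragile* if $u_f\ge\eta$ and some path of excess at most $Y$ avoids $f$. We bound the unconditional expected number of fragile edges.

Given the other edges, $f\in\gamma$ exactly when $u_f$ is below a threshold $\theta$. Fragility requires $\theta>\eta$ and $\theta-Y\le u_f<\theta$. The latter has probability $\lesssim Y$, while $\theta>\eta$ implies $\Pr(u_f<\theta)\ge\eta^2/\phi$. So the expected number of fragile edges is $\lesssim Y\,\mathbb EH\lesssim YL$.

The spans are disjoint, and the event of Lemma 5 has probability $\gtrsim1$. Hence $A_2$ fails with probability $\lesssim YL/n_0\lesssim Y$, which is small.

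*Step 3: $A_1\cap A_2\cap A_4$ has probability at most $0.1$.* Suppose that these three events hold. Any minimiser for $h_e(y)$ has excess at most $Y$, and its $z$-value is within $2Y/\sigma\le\eta/2$ of $z(\gamma)+y$. So $h_e$ is the minimum of at most $n_1$ translates of $y\mapsto\psi(-y)$.

Each translate takes values in a given interval of length $4s$ on a set of measure at most $16s/\sigma$. Since $16n_1s/\sigma=\eta/2$, the pairs $(y,y')\in I_0^2$ with $|h_e(y)-h_e(y')|>2s$ have area at least $\eta^2/2$. By symmetry, those with
$$h_e(y)>h_e(y')+2s$$
have area at least $\eta^2/4$.

Take such a pair, and suppose that $\xi_e=y-y'$ and $s\le r_e\le2s$. By $A_2$, we can apply $e$ to the minimiser at $y'$. The resulting walk shows that $h(y)\le h_e(y')+2s$. Thus
$$r_e\ge s\quad\text{and}\quad h(y)<h_e(y)\le Y.\tag{8}$$
Integrating over $(r_e,\xi_e)$, the expected measure of the $y\in I_0$ that satisfy (8) is at least $s\eta^2/(4\phi)$.

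On the other hand, fix $y$ and all the data. A minimiser for $h(y)$ contains every switch that satisfies (8). By (6), there are at most $Y/s$ such switches. Averaging over $e$ gives
$$\frac{s\eta^2}{4\phi}\Pr(A_1\cap A_2\cap A_4)\le\frac{\eta Y}{sn_0}.$$
The probability is therefore $\lesssim K_1/K_2^2$, which is at most $0.1$ for large $K_2$.

*Step 4.* By Steps 1–3, with probability at least $0.6$, the event $A_3$ holds and $A_4$ fails. Given this, $r_e>\eta/2\ge Y$ with probability at least $\eta^2/\phi$.

In that case every path through $e$ has excess greater than $Y$, by (6). Length is a positive combination of cost and time, so such a path cannot dominate one of excess at most $Y$. The paths counted in $A_4$ are therefore efficient in $G$, and (a) holds. □

### 6.3 Summing over the multipliers

Choose $\gtrsim\nu$ values of $\lambda$ in $[-\sigma/2,\sigma/2]$, spaced $4K_3/(\eta L)$ apart. Call a value *successful* if (a) and (b) hold for it. The expected number of successful values is $\gtrsim\nu$.

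Let $\lambda$ be successful, let $P$ be the path in (b), and let $\lambda'=\lambda+\mu$ be a larger chosen value. With lengths measured at $\lambda$,
$$u(\gamma_\lambda)+\mu z(\gamma_{\lambda'})\le u(\gamma_{\lambda'})+\mu z(\gamma_{\lambda'})\le u(P)+\mu z(P).$$
It follows that
$$z(\gamma_{\lambda'})\le z(\gamma_\lambda)-\frac\eta2+\frac{K_3}{L\mu}\le z(\gamma_\lambda)-\frac\eta4 .$$

So the successful values give distinct supported paths, and $\mathbb EN_s\gtrsim\nu$. Moreover, no efficient path is counted in (a) for more than nine successful values. Hence $\mathbb EN\gtrsim\nu n_1\gtrsim\nu^2/\log\nu$. This completes the proof of Theorem 2. □

## 7 Conclusion

On the road network, formulations that take the windows as parameters need $\Theta(|C||E|)$ integer variables in the worst case. In our random model, the multi-graph has polynomial expected size but is still large. On a grid with $n$ nodes and fixed $\sigma$, a randomly placed pair of customers carries $\Theta(n/\log n)$ arcs on average. Correlation keeps this number bounded only when $\sigma=O(1/\sqrt n)$.

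Several questions remain. Theorem 1 does not exclude formulations of nearly linear size when the horizon is polynomially bounded. Theorem 2 concerns continuous data that are independent between edges, so it does not cover the rounded Euclidean instances of [13]. It would also be interesting to know whether, on the square grid with a fixed distribution and direction, $N\log L/L^2$ converges.

## References

[1] R. Beier, H. Röglin & B. Vöcking (2007) The smoothed number of Pareto optimal solutions in bicriteria integer optimization. *Proc. IPCO 2007*, 53–67.

[2] R. Beier & B. Vöcking (2004) Random knapsack in expected polynomial time. *J. Comput. Syst. Sci.*, 69, 306–329.

[3] H. Ben Ticha, N. Absi, D. Feillet, A. Quilliot & T. Van Woensel (2019) A branch-and-price algorithm for the vehicle routing problem with time windows on a road network. *Networks*, 73, 401–417.

[4] J. van den Berg & H. Kesten (1993) Inequalities for the time constant in first-passage percolation. *Ann. Appl. Probab.*, 3, 56–80.

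[5] A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale & L. Viennot (2022) Revisiting the random subset sum problem. arXiv:2204.13929.

[6] M.E. Dyer & A.M. Frieze (1989) Probabilistic analysis of the multidimensional knapsack problem. *Math. Oper. Res.*, 14, 162–176.

[7] A. Ensor & F. Lillo (2011) Counting the number of minimal paths in weighted coloured-edge graphs. arXiv:1112.3066.

[8] D. Eppstein (1998) Finding the $k$ shortest paths. *SIAM J. Comput.*, 28, 652–673.

[9] T. Garaix, C. Artigues, D. Feillet & D. Josselin (2010) Vehicle routing problems with alternative paths: an application to on-demand transportation. *Eur. J. Oper. Res.*, 204, 62–75.

[10] N. Goyal & L. Rademacher (2011) Lower bounds for the average and smoothed number of Pareto optima. arXiv:1107.3876.

[11] P. Hansen (1980) Bicriterion path problems. In G. Fandel & T. Gal (eds.) *Multiple Criteria Decision Making: Theory and Applications*, 109–127. Springer.

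[12] A. Jacquet (2022) Geodesics in first-passage percolation cross any pattern. arXiv:2204.02021.

[13] A.N. Letchford & S.D. Nasiri (2014) Pricing routines for vehicle routing with time windows on road networks. LUMS Working Paper 2014:2, Lancaster University.

[14] A.N. Letchford, S.D. Nasiri & D.O. Theis (2013) Compact formulations of the Steiner traveling salesman problem and related problems. *Eur. J. Oper. Res.*, 228, 83–92.

[15] M. Lubin, J.P. Vielma & I. Zadik (2022) Mixed-integer convex representability. *Math. Oper. Res.*, 47, 720–749.

[16] G.S. Lueker (1998) Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms*, 12, 51–62.

[17] A. Moitra & R. O'Donnell (2011) Pareto optimal solutions for smoothed analysts. *Proc. STOC 2011*. arXiv:1011.2249.

[18] M. Müller-Hannemann & K. Weihe (2006) On the cardinality of the Pareto set in bicriteria shortest path problems. *Ann. Oper. Res.*, 147, 269–286.
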